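# Can fast fictitious play converge linearly ?

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We study Kummer's fast fictitious play method modR2 on the skew-symmetric game of a homogeneous linear inequality system with a Slater point. Replace the fixed overshoot of its steps by independent random ones with a bounded density, mean 1 and unbounded support. Then the method converges linearly on every such system, almost surely and from almost every start. The unchanged method converges linearly from almost every start if each inequality has exactly one negative coefficient. It does not do so from every start: for systems of rank $r$, its worst-case number of steps for an error $\delta$ is exactly of order $\ln^{r-1}(1/\delta)$.

**Key words.**
matrix games, linear inequalities, fictitious play, aggregation of steps, linear convergence.

## 1 Introduction

Fictitious play was proposed by Brown [4] and shown to converge by J. Robinson [12]. It solves a matrix game by repeatedly adding one column of the matrix to a vector of scores. Kummer [7] observed that a long run with the same column can be carried out at once. His algorithm modR2 adds the column of the largest score until another score overshoots it by 1. For a skew-symmetric $(n,n)$ matrix with largest entry $a$, a step costs $O(n)$ operations. He proved that the error after $s$ steps is $O(s^{-1/(n-2)})$, and conjectured that an error $\delta$ is reached within

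$$s\le n\,\frac a\delta \tag{1.1}$$

steps.

Later estimates are also powers of the number of steps. Ordinary fictitious play has error $O(t^{-1/2})$ after $t$ steps for certain classes of matrices and tie-breaking rules [1, 8], and it can be slower than any given power [6, 13, 2]. For a variant with line search, an instance-dependent rate $O(1/s)$ is given in [9].

Kummer lists linear inequality systems among his applications. He reports that, close to a solution, his method loses against a linearly convergent projection method (for such methods see [3]). He also notes that, for $n=3$, the total step length grows at most quadratically, so that the error cannot fall faster than $1/s$. We ask whether fast fictitious play can itself converge linearly on larger games.

We consider the game of a system $B\xi\le0$ of rank $r$ which has a Slater point with margin $\gamma>0$. As in [7], games with a pure solution are excluded. There are three answers.

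1. Let modR3 be modR2 with independent random overshoots having a bounded density, mean 1 and unbounded support. Then **modR3 converges linearly on every such system**, almost surely and from almost every start (Theorem 1). With a Pareto law of parameter $\varepsilon\in(0,1]$ and a random start,
$$O\Big(\frac r\varepsilon\,\Big(\frac a\gamma\Big)^{1+\varepsilon}\ln\frac{na}{\varepsilon\delta}\Big)$$
steps give an error $\le\delta$ with probability at least $3/4$ (Theorem 2).

2. **The original modR2 converges linearly from almost every start** under a dominance condition, which holds whenever each row of $B$ has exactly one negative entry (Theorem 3). We do not know whether this condition can be dropped.

3. "Almost every" cannot be replaced by "every". **The worst case of modR2 is exactly of order $\ln^{r-1}(1/\delta)$ steps** (Theorems 4 and 5).

The first two results rest on a comparison of volumes. The density of the score vector decays geometrically, so the scores must spread over an exponentially large region. This forces long steps, and long steps mean a small error. Preservation of volume is familiar from the Hamiltonian description of fictitious play in continuous time [11]. Here we use the decay of the density that the overshoot causes.

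All statements concern the error. Convergence of the strategies to a single point is another matter, and it can fail when the solution set is large [10].

Section 2 describes the games and section 3 the algorithms. Linear convergence is proved in section 4, and the worst case is determined in section 5.

Notations: We write $\max z$ for the largest component of $z$, and $A_{.i}$, $A_{i.}$ for the $i$th column and row of $A$. Further, $e^i$ is a unit vector, $S_n$ is the unit simplex in $\mathbb R^n$, and $b^+=\max\{b,0\}$. A unit cube is a translate of $[0,1]^n$. "Almost every" refers to Lebesgue measure.

## 2 Linear inequality systems and games

Let $B=(b_{k,i})$ be an $(m,d)$ matrix of rank $r$, and put $n=m+d$. To the system $B\xi\le0$, $\xi\in S_d$, we assign the skew-symmetric game

$$A=\begin{pmatrix}0&-B^T\\ B&0\end{pmatrix},\qquad a=\max_{i,j}a_{i,j}. \tag{2.1}$$

A system $Mx\le b$, $x\ge0$ is homogenized by $B=(M,-b)$. Up to the order of the strategies, (2.1) is then the game used in [7, section 2] for a linear program with objective zero.

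We call the first $d$ indices *variables* and the last $m$ indices *constraints*. These two sets are the *blocks*. As in [7], the error of $x\in S_n$ is $\alpha(x)=\max Ax$, and we assume throughout:

(A1) Each column of $A$ has a positive entry.

Otherwise some unit vector solves the game. Put

$$\gamma=\Big|\min_{\xi\in S_d}\max B\xi\Big|.$$

Passing from $B$ to $-B^T$ exchanges the blocks and, by the minimax theorem, changes the sign of this minimum. So we may assume that some $\bar\xi\in S_d$ satisfies $\max B\bar\xi=-\gamma$. Then $\gamma>0$ is *Slater's condition*. For every $y=(\xi,\eta)\ge0$,

$$\gamma\|\eta\|_1\le\bar\xi^T(-B^T\eta)\le\max Ay. \tag{2.2}$$

Thus, if $x=(\xi,\eta)\in S_n$ has error $\alpha<\gamma$, then $\xi/\|\xi\|_1$ violates the inequalities by at most $\alpha/(1-\alpha/\gamma)$.

Slater's condition implies $r\ge2$. Indeed, for $r=1$, (A1) provides two rows of $B$ which are negative multiples of each other.

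## 3 The algorithms

Fix a start $z(0)=\zeta\in\mathbb R^n$ and *overshoots* $\theta_0,\theta_1,\ldots>0$, and put $y(0)=0$.

*Step $s$: Let $i=i(s)$ be the first index with $z(s)_i=\max z(s)$, called the active index. Put*

$$h(s)=\min_k\Big\{\frac{\theta_s+z(s)_i-z(s)_k}{a_{k,i}}\ \Big|\ a_{k,i}>0\Big\}, \tag{3.1}$$

$$y(s+1)=y(s)+h(s)e^i,\qquad z(s+1)=z(s)+h(s)A_{.i}.\qquad\diamond$$

**modR2** is the case $\theta_s=1$ for all $s$. The normalization $\max\zeta=0$ of [7] is not needed, since adding a constant to all components of $\zeta$ changes neither $i(s)$ nor $h(s)$.

**modR3** is the case where the $\theta_s$ are independent random numbers with a common density $\varphi\le\varphi^*$ and mean 1. We put $H(u)=P(\theta_0>u)$.

The approximate solution is $x(s)=y(s)/t(s)$, where $t(s)=\|y(s)\|_1$ is the sum of the step lengths. Depending on the active index, we speak of a *variable step* or a *constraint step*. Let

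$$\Theta_s=\theta_0+\dots+\theta_{s-1},\qquad \omega=\max\zeta-\min\zeta.$$

**Lemma 1** *It holds that $\max z(s)=\max\zeta+\Theta_s$ and $a_{i(s+1),i(s)}>0$. In particular, variable steps and constraint steps alternate. For $s\ge1$,*

$$\frac{\Theta_s}{t(s)}\le\alpha(x(s))\le\frac{\Theta_s+\omega}{t(s)}. \tag{3.2}$$

*If $\gamma>0$, the constraint steps among the first $s$ steps have total length at most $(\Theta_s+\omega)/\gamma$.* $\diamond$

**Proof.** A step ends when the first component $k$ with $a_{k,i}>0$ reaches $z(s)_i+\theta_s$. The components with $a_{k,i}\le0$ do not increase. This gives the first two assertions. From $Ay(s)=z(s)-\zeta$ we get $\Theta_s\le\max Ay(s)\le\Theta_s+\omega$. Now divide by $t(s)$, or apply (2.2). $\square$

We say that a run *converges linearly* if $\limsup_s\alpha(x(s))^{1/s}<1$.

**Remark 1** Suppose $\Theta_s/s\to1$. Then nothing faster than linear convergence is possible. Indeed, $z(s)_i-z(s)_k\le\omega+2at(s)$, so $t(s)$ grows at most geometrically by (3.1).

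Slater's condition cannot simply be omitted. If $A$ has a solution $x^*$ with all components positive, then $Ax^*=0$, and $x^{*T}z(s)$ is constant. Hence $z(s)=O(s)$, $h(s)=O(s)$ and $t(s)=O(s^2)$, and the error is at least of order $1/s$. $\diamond$

## 4 Estimates of convergence

### 4.1 A volume estimate

The following lemma says that modR3 is unlikely to make many short steps unless its total step length is very large. It does not need Slater's condition.

**Lemma 2** *Let $\zeta$ be uniformly distributed in a unit cube $Z$, independently of the overshoots. Then modR3 satisfies, for all $s\ge1$, $T>0$ and $\sigma\ge0$,*

$$P\Big(t(s)\le T,\ \ \sum_{j=1}^{s-1}H(a\,h(j))\ge\sigma\Big)\le\varphi^*\,(2+n^2aT)^{2r+1}\,e^{-\sigma}.\qquad\diamond \tag{4.1}$$

**Proof.** For almost every $z\in\mathbb R^n$ all components are distinct. Let $i(z)$ be the index of the largest one, and let $k(z)$ be the index of the largest one in the other block. Define

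$$\rho(z)=a_{i,k}^+\ \varphi(z_i-z_k),\qquad\text{where } i=i(z),\ k=k(z).$$

*(i) The effect of one step.* Start a step at $z$, put $i=i(z)$, and let $Q$ be the block not containing $i$. The step does not change the block of $i$. The function

$$\psi(h)=\max_{l\in Q}\,(z_l+h\,a_{l,i})-z_i$$

is convex, $\psi(0)<0$, and $\psi(h)\to\infty$ by (A1). The step length is the positive solution of $\psi(h)=\theta$. So it has the density $\varphi(\psi(h))\psi'(h)$ on the set where $h>0$ and $\psi(h)>0$.

On this set, the point $z'=z+hA_{.i}$ satisfies $k(z')=i$. Moreover, $\psi(h)=z'_{i(z')}-z'_i$ and $\psi'(h)=a_{i(z'),i}$. Hence the density of the step length equals $\rho(z')$.

Now let $z$ be distributed according to a measure with density $f$, and give a step of length $h$ the weight $\chi(h)\ge0$. Substituting $z'=z+hA_{.i}$ and using Fubini's theorem, we find that the weighted distribution of $z'$ has the density

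$$\tilde f(z')=\rho(z')\int_{h>0,\ i(z_h)=k}f(z_h)\,\chi(h)\,dh,\qquad k=k(z'),\quad z_h=z'-hA_{.k}. \tag{4.2}$$

*(ii) If $f\le\rho$ and $\chi(h)=e^{H(ah)}$, then $\tilde f\le\rho$.* Fix $z'$ and $k=k(z')$, and let $Q$ now be the block not containing $k$. The function

$$u(h)=z'_k-\max_{l\in Q}\,(z'_l-h\,a_{l,k})$$

is concave, and $u(0)<0$. Its slope is $a_{l,k}\le a$, where $l$ is the maximizing index.

The integral in (4.2) extends over the set where $u(h)>0$. On this set $k(z_h)=l$. Since $a_{k,l}=-a_{l,k}$, it follows that

$$\rho(z_h)=(-u'(h))^+\,\varphi(u(h)).$$

So only the strictly decreasing part of $u$ contributes. If that part contains no point with $h>0$ and $u(h)>0$, the integral vanishes. Otherwise $u$ attains a maximum $D>0$ at some $h^*>0$, and $D\le ah^*$. On the decreasing part we have $h\ge h^*$, hence $H(ah)\le H(D)$. The integral is therefore at most

$$e^{H(D)}\int_0^D\varphi(u)\,du=e^{H(D)}\,(1-H(D))\le1.$$

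*(iii) Conclusion.* Give step 0 the weight 1 if $h(0)\le T$, and the weight 0 otherwise. By (4.2), the weighted density of $z(1)$ is at most $T\rho$. Give each later step the weight from (ii). By induction, the weighted density of $z(s)$ is at most $T\rho\le Ta\varphi^*$.

On the event in (4.1), the product of the weights is at least $e^\sigma$, and $z(s)$ lies in

$$\Omega=Z+\{Ay\mid\|y\|_1\le T\}.$$

So the probability is at most $Ta\varphi^*e^{-\sigma}\operatorname{vol}\Omega$.

The matrix $A$ has rank $2r$. Choose $2r$ of its columns spanning a parallelepiped of maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus each $Ay$ with $\|y\|_1\le T$ is such a combination with coefficients in $[-T,T]$.

Rounding the coefficients to multiples of $1/(nra)$ changes each component by at most $1/n$. Hence $\Omega$ is covered by at most $(2+2nraT)^{2r}$ cubes of side $1+2/n$, and

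$$\operatorname{vol}\Omega\le e^2(2+n^2aT)^{2r}.$$

Since $n\ge3$ by (A1), we have $e^2aT\le n^2aT$, and (4.1) follows. $\square$

### 4.2 Linear convergence of modR3

Under Slater's condition, the constraint steps are short on average. This is what Lemma 2 needs.

**Theorem 1** *Let $\gamma>0$, and let $H(u)>0$ for all $u$. Then, for almost every $\zeta\in\mathbb R^n$, modR3 satisfies almost surely*

$$\limsup_{s\to\infty}\ \alpha(x(s))^{1/s}\le\exp\Big(-\frac{H(5a/\gamma)}{8r+4}\Big)<1.\qquad\diamond$$

**Proof.** By Fubini's theorem it suffices to take $\zeta$ uniformly distributed in a unit cube. Then $\omega\le1$.

The steps $1,\dots,s-1$ include at least $s/2-1$ constraint steps. By Lemma 1, at most $(\Theta_s+1)/5$ of them are longer than $5/\gamma$. Almost surely $\Theta_s/s\to1$, and then, for all large $s$,

$$\sum_{j=1}^{s-1}H(a\,h(j))\ge\sigma_s:=\frac s4\,H(5a/\gamma).$$

Let $0<\lambda<H(5a/\gamma)/(8r+4)$. With $T=e^{\lambda s}$ and $\sigma=\sigma_s$, the right-hand side of (4.1) is summable over $s$. By the Borel–Cantelli lemma, almost surely $t(s)>e^{\lambda s}$ for all large $s$. Now apply (3.2) and let $\lambda$ tend to its bound. $\square$

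The overshoots in Theorem 1 may be arbitrarily close to 1 with probability arbitrarily close to 1. Heavier tails give better constants. For $0<\varepsilon\le1$, consider the Pareto law

$$H(u)=(1+u/\varepsilon)^{-1-\varepsilon}. \tag{4.3}$$

It has mean 1, and we may take $\varphi^*=2/\varepsilon$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\gamma\ge0$, $0<\delta\le a$ and $\kappa=a/\max\{\gamma,\delta\}$. Run modR3 with the law (4.3), and with $\zeta$ uniformly distributed in a unit cube independently of the overshoots. If*

$$s\ge C\ \frac r\varepsilon\ \kappa^{1+\varepsilon}\ \ln\frac{na}{\varepsilon\delta}, \tag{4.4}$$

*then $\alpha(x(s))\le\delta$ with probability at least $3/4$.* $\diamond$

**Proof.** We may assume $s\ge8$. By Markov's inequality, $P(\Theta_s>8s)\le1/8$. Suppose that $\Theta_s\le8s$ and $\alpha(x(s))>\delta$. Then $t(s)\le T:=9s/\delta$ by (3.2).

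Together with Lemma 1, this bounds the total length of the constraint steps by $9s\kappa/a$. So at most $s/8$ of them satisfy $ah>72\kappa$. At least $s/2-1-s/8\ge s/4$ of the steps $1,\dots,s-1$ therefore satisfy $ah\le72\kappa$. Since $\kappa\ge1$ and $\varepsilon^\varepsilon\ge1/2$,

$$H(72\kappa)\ge(73\kappa/\varepsilon)^{-1-\varepsilon}\ge c\,\varepsilon\,\kappa^{-1-\varepsilon}$$

with an absolute constant $c>0$. By Lemma 2, the event under consideration has probability at most

$$\frac2\varepsilon\,\Big(2+\frac{9n^2as}\delta\Big)^{2r+1}\exp\Big(-\frac c4\,\varepsilon\,\kappa^{-1-\varepsilon}s\Big).$$

Put $\Lambda=\ln(na/(\varepsilon\delta))\ge1$ and write $s=\lambda r\varepsilon^{-1}\kappa^{1+\varepsilon}\Lambda$ with $\lambda\ge1$. Because $r\le n$ and $\kappa\le a/\delta$, the logarithm of the last bound is at most

$$C'r(\Lambda+\ln\lambda)-\frac c4\,\lambda r\Lambda$$

with an absolute constant $C'$. This is below $-\ln8$ once $\lambda$ exceeds an absolute constant. $\square$

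**Remark 2** The choice $\varepsilon=1/\ln(ea/\delta)$ does not require knowledge of $\gamma$. It turns (4.4) into

$$O\Big(r\ \frac a{\max\{\gamma,\delta\}}\ \ln^2\frac{na}\delta\Big).$$

So, on the games (2.1), modR3 meets (1.1) up to logarithms even without a Slater point, and with $r$ in place of $n$. This does not prove (1.1) for modR2. $\diamond$

### 4.3 Linear convergence of modR2

With the fixed overshoot 1, the argument of Lemma 2 gives no decay. For the following systems the matrix itself produces it.

**Theorem 3** *Suppose that there are a vector $p\in\mathbb R^d$ with positive components and a number $q<1$ such that*

$$\sum_ib_{k,i}^+\,p_i\le q\,|b_{k,l}|\,p_l\qquad\text{whenever } b_{k,l}<0. \tag{4.5}$$

*Then, for almost every $\zeta\in\mathbb R^n$, modR2 satisfies*

$$\limsup_{s\to\infty}\ \alpha(x(s))^{1/s}\le q^{1/(2r)}.\qquad\diamond$$

If each row of $B$ has exactly one negative entry, (4.5) just says $\max Bp<0$. It is then equivalent to Slater's condition. For example, the Bellman inequalities of a discounted Markov decision problem with nonnegative rewards, together with a positive upper bound for the sum of the variables, have this sign pattern after homogenization.

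**Proof.** Let $\zeta$ be uniformly distributed in a unit cube. Let $v^0,v^1,\ldots\in\mathbb R^m$ be the constraint block of $z$ at the beginning of the successive constraint steps.

The vector $v^0$ has a bounded density. Indeed, if step 0 is a constraint step, $v^0$ is a part of $\zeta$. Otherwise step 0 leads from some variable $i$ to some constraint $k$, and

$$v^0_k=\zeta_i+1,\qquad v^0_l=\zeta_l+b_{l,i}\,\frac{1+\zeta_i-\zeta_k}{b_{k,i}}\quad(l\ne k).$$

For fixed $\zeta_k$, this is an affine function of $\zeta_i$ and the $\zeta_l$ with determinant $\pm1$. There are finitely many pairs $(i,k)$.

Let $k(v)$ denote the index of the largest component of $v$, which is unique for almost every $v$. For $v$ with $b_{k(v),i}<0$, define $\Psi_i(v)=v+hB_{.i}$, where $h>0$ is determined by $\max\Psi_i(v)=\max v+2$. By Lemma 1, $v^{j+1}=\Psi_i(v^j)$ for one such $i$.

The map $\Psi_i$ is injective. Two points with the same image lie on one line parallel to $B_{.i}$ and have the same maximum. Along this line the maximum is a convex function, and its slope at both points is negative. So the points coincide.

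Where $k(v)=k$ and $k(\Psi_i(v))=k'$, we have $b_{k',i}>0$ and $h=(2+v_k-v_{k'})/b_{k',i}$. There the Jacobian determinant of $\Psi_i$ is $b_{k,i}/b_{k',i}$.

Put $\rho_k=\min\{|b_{k,l}|\,p_l\mid b_{k,l}<0\}$, and suppose that $v^j$ has a density $\le C\rho_{k(v)}$. Consider a point $v'$ with $k(v')=k'$. Each $i$ with $b_{k',i}>0$ contributes at most one preimage. If $k$ is its maximal index, the contribution to the density of $v^{j+1}$ is at most

$$C\rho_k\ \frac{b_{k',i}}{|b_{k,i}|}\le C\,b_{k',i}\,p_i.$$

By (4.5), the sum over $i$ is at most $Cq\rho_{k'}$. By induction, the density of $v^j$ is $O(q^j)$.

Let $T\ge1$ and $j=\lfloor(s-1)/2\rfloor$. If $t(s)\le T$, then $v^j$ lies in the sum of a fixed cube and $\{B\xi\mid\|\xi\|_1\le T\}$. This set has volume $O(T^r)$. Hence

$$P(t(s)\le T)=O(q^{s/2}\,T^r).$$

Take $T=e^{\lambda s}$ with $0<\lambda<\ln(1/q)/(2r)$, and conclude by the Borel–Cantelli lemma and (3.2). $\square$

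## 5 The worst case of modR2

### 5.1 An estimate for all starts

We use the following result of Kummer [7, Theorem 3]. Under (A1) there is $c(A)>0$ such that modR2 satisfies

$$t(s)\ge c(A)\,s^{(n-1)/(n-2)}\qquad\text{for all }\zeta\text{ and all }s. \tag{5.1}$$

Since $\zeta$ is arbitrary, this applies to any stretch of consecutive steps.

**Theorem 4** *If $\gamma>0$, there is $c=c(B)>0$ such that, for every $\zeta$, modR2 satisfies*

$$\alpha(x(s))\le\exp\big(-c\,s^{1/(r-1)}\big)\qquad\text{for all large } s.\qquad\diamond$$

The proof is an induction in the manner of [12], but on the rank of the constraints in use.

A *round* $j$ consists of a variable step, with index $i_j$ and length $h_j$, and the following constraint step, with index $k_j$ and length $g_j$. Each round raises $\max z$ by 2. By Lemma 1,

$$b_{k_j,i_j}>0>b_{k_j,i_{j+1}}. \tag{5.2}$$

For an interval $I$ of rounds, let $|I|$ be their number, and let $h(I)$ and $g(I)$ be the sums of the $h_j$ and $g_j$. The *rank* of $I$ is the rank of the rows $B_{k_j.}$, $j\in I$.

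**Lemma 3** *For all $\nu\ge1$ and $M>0$ there is $C=C(B,\nu,M)$ such that every interval $I$ of rank $\le\nu$ with $g(I)\le M|I|$ satisfies*

$$|I|\le C\Lambda^{\nu-1},\qquad\text{where }\Lambda=\ln(3+h(I)).\qquad\diamond$$

**Proof.** All constants depend on $B,\nu,M$ only, and we may assume that $N=|I|$ exceeds any such constant. Put $K=\lceil2aM\rceil$. The last $\lfloor N/2\rfloor$ rounds of $I$ contain $K$ disjoint intervals of $\lfloor N/(2K)\rfloor$ rounds each. One of them, say $J$, satisfies

$$|J|\ge\frac N{4K},\qquad g(J)\le\frac{MN}K.$$

Let $j\in J$. At the beginning of round $j$, the score of $i_j$ is maximal. So it has risen by at least $N$ since the beginning of $I$. The constraint steps in $J$ account for at most $a\,g(J)\le N/2$ of this rise.

Let $\eta\in\mathbb R^m$ collect the lengths of the constraint steps of $I$ before $J$, and put $w=\eta^TB/(MN)$. Then $w$ lies in the span of the rows used in $I$, and

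$$\|w\|_\infty\le a,\qquad w_{i_j}\le-\frac1{2M}\quad\text{for all } j\in J. \tag{5.3}$$

Let $\nu=1$. Then $w$ is a multiple of $B_{k_j.}$ for each $j\in J$. By (5.2) and (5.3), $J$ cannot contain two consecutive rounds. So $N$ is bounded.

Now let $\nu\ge2$, and assume the lemma for $\nu-1$. We may suppose that $I$ has rank exactly $\nu$. Starting from the left, cut $J$ into shortest possible *segments* of rank $\nu$ and a remainder of smaller rank. For each segment fix $\nu$ independent rows used in it, and call this set its *type*. There are at most $m^\nu$ types.

Take two segments $J',J''$ of the same type, and let $\xi\in\mathbb R^d$ collect the lengths of the variable steps between them. Each constraint $k$ of the type has the maximal score at some moment of $J'$ and at some moment of $J''$. These two maxima differ by at most $2N$. Hence

$$|B_{k.}\xi|\le2N+a\,h(J')+a\,h(J'').$$

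The vector $w$ is a combination of the rows of the type with bounded coefficients, and $-w\xi\ge\|\xi\|_1/(2M)$ by (5.3). Thus the smallest interval $J^*$ containing $J'$ and $J''$ satisfies

$$h(J^*)\le C_1\,\big(N+h(J')+h(J'')\big), \tag{5.4}$$

with $C_1\ge1$.

Call a segment *short* if its $h$-value is at most $N$, and *long* otherwise. By (5.4), all short segments of one type lie in one interval with $h+g\le(3C_1+M)N$. By (5.1), this interval has $O(N^{(n-2)/(n-1)})$ rounds. For large $N$, the short segments therefore contain at most $|J|/4$ rounds in all.

Again by (5.4), at most $5C_1$ segments of one type have their $h$-value in $(2^lN,2^{l+1}N]$, for each $l\ge0$. So there are at most $C_2\Lambda$ long segments.

Delete the last round of each long segment. Together with the remainder, we obtain at most $C_2\Lambda+1$ intervals of rank $<\nu$. Those intervals $\tilde J$ with $g(\tilde J)>16M|\tilde J|$ contain at most $g(J)/(16M)\le|J|/4$ rounds in all. By induction, each of the others has at most $C_3\Lambda^{\nu-2}$ rounds. Consequently,

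$$\frac N{8K}\le\frac{|J|}2\le(C_2\Lambda+1)(C_3\Lambda^{\nu-2}+1).\qquad\square$$

**Proof of Theorem 4.** The first $s$ steps contain an interval $I$ of at least $s/2-1$ rounds. By Lemma 1, $g(I)\le3|I|/\gamma$ for large $s$. Lemma 3 with $\nu=r$ gives $s/2-1\le C\ln^{r-1}(3+t(s))$. Now apply (3.2). $\square$

### 5.2 Slow starts

For $r\ge2$, let $B_r$ be the $(r,r)$ matrix with entries $-r$ on the diagonal and $1$ elsewhere. It is nonsingular, satisfies (A1), and has all row sums equal to $-1$. So $\gamma>0$, and (4.5) holds with $q=(r-1)/r$.

**Theorem 5** *For $B=B_r$ there are a start $\zeta$ and a constant $C$ such that the maximal score in modR2 is unique at every step and*

$$\alpha(x(s))\ge\exp\big(-C\,s^{1/(r-1)}\big)\qquad\text{for all } s\ge1.\qquad\diamond$$

For $r\ge3$, Theorem 3 shows that such starts form a null set. The construction nests slow phases inside each other, as do [6, 13, 2]. The recursion (5.5) below is an expanding relative of the switched arrival system of [5].

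**Proof.** Take $u\in\mathbb R^{r-1}$ with positive components. Let $\zeta$ equal $-1$ on the variables and $(0,-u)$ on the constraints. Then step 0 is a constraint step. Constraint $k$ is always followed by variable $k$, which is the only index whose score it raises.

At the beginning of a constraint step, list the amounts by which the other $r-1$ constraint scores fall short of the maximum. Initially this list is $u$. If $u_l$ is its unique smallest entry, the next variable step has length $u_l+2$. The previously active constraint then takes over position $l$, and the list changes by

$$u_l\mapsto r\,u_l+2r+2,\qquad u_{l'}\mapsto u_{l'}-u_l\quad(l'\ne l). \tag{5.5}$$

*Running backwards.* Put $L=4r+4$, and consider lists with all entries $\ge1$. If $u_l>L$, we *reduce* position $l$ as follows: put $\beta=(u_l-2r-2)/r$, replace $u_l$ by $\beta$, and add $\beta$ to all other entries.

Here $\beta\ge u_l/(2r)>1$. In the new list, position $l$ is smaller than all others by at least 1, and (5.5) leads back to the old list. The sum of the entries drops by $\beta+2r+2$.

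We use the rule of always reducing the first position whose entry exceeds $L$. It ends after finitely many reductions, at a list in $[1,L]^{r-1}$.

*Counting reductions.* Consider all lists with $u_\nu\ge L(2r)^\ell$. Let $N_\nu(\ell)$ be the least number of reductions which the rule needs, for such a list, until the first $\nu$ entries are $\le L$. Put $N_0(\ell)=0$.

Let $\nu,\ell\ge1$. The entry $u_\nu$ does not decrease until it is reduced, and this must happen. Immediately afterwards all entries are $\ge L(2r)^{\ell-1}$. The rule next brings the first $\nu-1$ entries down to at most $L$, without decreasing $u_\nu$. After that it must still deal with $u_\nu$. Hence

$$N_\nu(\ell)\ge1+N_{\nu-1}(\ell-1)+N_\nu(\ell-1).$$

By Pascal's rule, $N_\nu(\ell)+1\ge\binom\ell\nu$.

If any entry of a list is $\ge L(2r)^{\ell+1}$, its first reduction makes $u_{r-1}\ge L(2r)^\ell$. So the rule needs at least $\binom\ell{r-1}$ reductions for this list. Therefore a list from which the rule ends after exactly $j$ reductions satisfies

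$$\max u\le\exp\big(C_1(1+j)^{1/(r-1)}\big), \tag{5.6}$$

where $C_1$ depends on $r$ only.

*Passing to the limit.* Apply the rule to larger and larger lists and reverse the runs. This gives arbitrarily long finite orbits $u^0,u^1,\ldots$ of (5.5) in which $u^j$ satisfies (5.6) and has entries $\ge1$. In each list except the last, the smallest entry is separated from the others by at least 1.

Choose a diagonal subsequence along which every $u^j$ converges. The map (5.5) is continuous at lists with a unique smallest entry. So the limit is an infinite orbit with the same properties, and we define $\zeta$ by its first list.

By (5.6), the variable steps among the first $s$ steps have total length at most $\exp(C_2s^{1/(r-1)})$. By Lemma 1, the constraint steps have total length $O(s)$. The assertion follows from (3.2). $\square$

### 5.3 An example and an open question

For $r=2$, Theorem 4 gives linear convergence from every start. Take

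$$B_2=\begin{pmatrix}-2&1\\1&-2\end{pmatrix},\qquad\zeta=(-1,-1,0,-1).$$

Then (5.5) reads $u\mapsto2u+6$, and the variable steps have the lengths $7\cdot2^j-4$, $j=0,1,\ldots$. So $t(60)>7.5\cdot10^9$, and by (3.2) the error after 60 steps is below $10^{-8}$. Formula (1.1) allows $8\cdot10^8$ steps for this accuracy.

For $r\ge3$, a gap remains between Theorems 1 and 3. We have not decided whether modR2, with its fixed overshoot, converges linearly from almost every start on *every* system with a Slater point.

## References

[1] J. Abernethy, K. A. Lai and A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 1387–1404, 2021.

[2] J. Abernethy, J. Lazarsfeld and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[3] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392, 1954.

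[4] G. W. Brown. Iterative solution of games by fictitious play. *Activity Analysis of Production and Allocation*, 1951.

[5] C. Chase, J. Serrano and P. J. Ramadge. Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems. *IEEE Transactions on Automatic Control*, 38:70–83, 1993.

[6] C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *Proc. 55th IEEE Symposium on Foundations of Computer Science*, 11–20, 2014.

[7] B. Kummer. How fast is fast fictitious play? Humboldt-Universität zu Berlin, 2006.

[8] J. Lazarsfeld, G. Piliouras, R. Sim and A. Wibisono. Fast and furious symmetric learning in zero-sum games: gradient descent as fictitious play. arXiv:2506.13086, 2025.

[9] E. Markakis and C. Santorinaios. Do not discretize, optimize: almost greedy fictitious play. arXiv:2606.12149, 2026.

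[10] J. Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.

[11] G. Ostrovski and S. van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games: transition combinatorics and questions on ergodicity. *Regular and Chaotic Dynamics*, 16, 2011.

[12] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54:296–301, 1951.

[13] Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
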